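# Compact Equilibria in Extensive-Form Games with Stochastic Action Sets: Polynomial Time for Every Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game with stochastic action sets (EFGSAS), Nature decides which actions are available at each information set. Schwarz, Li, Sim and Ling showed how to compute compact approximate equilibria of two-player zero-sum EFGSAS when a player learns each availability set only on arrival. After $T$ rounds, their duality gap is $O(p^{-1/2}T^{-1/4})$ with probability $1-p$. They left open both a better rate and the case where players see $k$ decisions ahead. We settle both questions. For every $k$, including full disclosure before play, we compute a compact profile with duality gap
$$O\Big(\sqrt{(m\log(mT)+\log(1/p))/T}+m^2/T\Big),$$
where $m$ is the number of sequences in the base game. The leading term is optimal up to logarithmic factors. Computing and playing the profile take polynomial time, with an exponent independent of $k$. The main tool is a fully polynomial planning algorithm for decision trees with exogenous randomness. A strategy consists of one number per base sequence and a stored sample of availabilities. We also show that, for intermediate $k$, a description length polynomial in the inverse accuracy is unavoidable.

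## 1 Introduction

Extensive-form games (EFGs) describe strategic interaction that unfolds over time under imperfect information. In applications, the moves open to a player may be random: a pursuer in a road network can find some streets closed. Such restrictions are often known somewhat in advance. The pursuer may see the closures a few intersections ahead, and should plan around them.

Schwarz et al. (2026b) model this with EFGSAS. In their *$k$-ex-interim* regime, a player sees the available actions $k$ of their own decisions ahead. The case $k=0$ is called *ex-interim*, and disclosure of everything before play is called *ex-ante*. An explicit strategy has exponential size in general, so the goal is to compute an approximate Nash equilibrium (NE) with a compact description, from samples of the availabilities.

The main theorem of that paper (Theorem 5.5) achieves this for $k=0$. It bounds the duality gap $\gamma$ after $T$ rounds by $\gamma^2=O(1/(p\sqrt T))$ with probability $1-p$, up to factors polynomial in the base game. For $k\ge1$, the paper gives a representation that can be exponential in the number of visible information sets.

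Lookahead creates a new difficulty. When $k=0$, the value of an action is a single number. When $k\ge1$, it is a function of everything visible, defined through as many nested conditional expectations as there are decisions left. Even after sampling, tabulating this function takes time exponential in $k$. Nested simulation takes time exponential in the depth.

**Our contributions.** Our main result, Theorem 5.4, extends the theorem of Schwarz et al. to every disclosure regime and improves its rate.

| | Schwarz et al. (2026b) | Theorem 5.4 |
|---|---|---|
| Lookahead | $k=0$ | every $k$, including ex-ante |
| Rounds for gap $\epsilon$ | $\mathrm{poly}(m)/(p^2\epsilon^4)$ | $\tilde O((m+\log(1/p))/\epsilon^2+m^2/\epsilon)$ |
| Time | polynomial | polynomial, uniformly in $k$ |

We first show that a vector indexed by base sequences can approximately represent any strategy, and that it can be decoded in polynomial time. Decoding rests on a planning theorem (Theorem 4.3), which is the main technical step. We then show that compact equilibria of a sampled game remain approximate equilibria of the true game, with no loss depending on the depth or on $k$. Two lower bounds address the rate and the size of the representation. For $k=0$, our output is a weight vector of exactly the kind used by Schwarz et al.

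## 2 Related Work

**Games with stochastic action sets.** The model, the independence assumption, the feedback protocol and the use of implementable marginals come from Schwarz et al. (2026a,b), who treat normal-form and extensive-form games respectively. So does the plan of first finding equilibrium marginals and then fitting weights to them. Both papers obtain the rate $T^{-1/4}$ for compact strategies.

**Planning with lookahead.** In Markov decision processes, exact planning with two or more steps of transition lookahead is NP-hard (Pla et al., 2025). Closest to our work, Pla et al. (2026) give an approximation scheme for each *fixed* lookahead. They replace the law of the newly revealed information by a stored sample, as we do. Their running time has the lookahead in the exponent, and their sample size grows linearly with it. We avoid both dependences, but rely on the tree structure given by perfect recall.

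**Planning from a simulator.** Sparse sampling is exponential in the horizon (Kearns et al., 2002). The methods of Goldberg and Chen (2018) for optimal stopping, and of Zhang and Jaillet (2025) for multistage programs, are efficient at fixed accuracy. The multilevel method of Beck et al. (2025) is polynomial in the accuracy at a fixed discount factor. We share their principle that coarse solutions may be called many times and fine ones only a few times. Our planner also uses martingales built from a stopping rule (Andersen and Broadie, 2004), removal of dominated stopping opportunities (Irle, 2006), heavy paths (Sleator and Tarjan, 1983), and importance sampling on trees (Knuth, 1975).

**Other techniques.** Our compact strategies are logit policies in the sense of Rust (1987). Matching marginals with such policies is the maximum causal entropy method (Ziebart et al., 2010), and their regularizer is a dilated entropy (Hoda et al., 2010). We also use dual averaging (Nesterov, 2009), the total-variance idea of Azar et al. (2013), and the span argument for learning a noiseless linear function (Li et al., 2008).

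## 3 Preliminaries

**Notation.** We write $\Delta(S)$ for the distributions on $S$, and $[x]^+=\max\{x,0\}$. Real arithmetic, $\exp$, $\log$ and random draws have unit cost.

**Extensive-Form Games.** The base game is a finite two-player zero-sum (2p0s) EFG with perfect recall, node set $\mathcal H$ and payoffs in $[-1,1]$. Player $i$ has information sets (infosets) $\mathcal I_i$, and infoset $I$ has actions $A_I$. The depth $\mathrm{dep}(I)$ counts its owner's earlier decisions. We let $d$ be one more than the largest depth.

**Sequence Form.** Player $i$'s sequences are $\Sigma_i=\{\varnothing\}\cup\{(I,a):I\in\mathcal I_i,\ a\in A_I\}$, and $m=|\Sigma_1|+|\Sigma_2|$. We write $\sigma(I)$ for the parent sequence of $I$, and $\mathrm{ch}(\sigma)=\{I:\sigma(I)=\sigma\}$. A behavioral strategy $b$ has a *plan* $x$, given by $x[\varnothing]=1$ and $x[(I,a)]=x[\sigma(I)]\,b_I(a)$. Player 1's expected payoff under plans $x,y$ is $x^\top Ay$ (von Stengel, 1996). The entries of $A$ satisfy
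$$\sum_{\sigma,\sigma'}x[\sigma]\,|A[\sigma,\sigma']|\,y[\sigma']\le1\qquad\text{for all plans }x,y.\tag{1}$$
Let $P\le\min\{|\mathcal H|,m^2\}$ be the number of sequence pairs that occur at leaves.

## 4 EFGSAS with Lookahead

This section defines compact strategies and shows how to play them. Its proofs are in Appendix A.

An EFGSAS equips each infoset with a random nonempty set $S_I\subseteq A_I$ of available actions. We write $\rho$ for the law of $S=(S_I)_I$. As in Schwarz et al. (2026b), we assume throughout that the sets $S_I$ are independent and that leaf payoffs do not depend on them.

### 4.1 Disclosure and Implementable Strategies

The *window* of $I$ consists of the sets $S_J$, where $J$ is $I$ or a later infoset of the same player below $I$, and $\mathrm{dep}(J)\le\mathrm{dep}(I)+k$. In the $k$-ex-interim regime, each player privately sees their sets of depth less than $k$ before play. They see the window of $I$ on reaching $I$, and forget nothing.

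Group one player's sets into independent *blocks* $\xi_0,\dots,\xi_{d-1}$. Block $\xi_0$ holds the sets of depth at most $k$. For $t\ge1$, block $\xi_t$ holds the sets of depth $t+k$, and may be empty. A *block law* is any law under which all blocks of both players are independent.

A strategy is *adapted* if each $b_I\in\Delta(S_I)$ is a function of $\xi_0,\dots,\xi_{\mathrm{dep}(I)}$. Every legal strategy is adapted, and every strategy that reads only the current window is legal. We output strategies of the latter kind and compare them with all adapted deviations. This can only strengthen the guarantee.

For a block law $\nu$, let $\omega^\nu(b)$ be the expected plan of $b$. Let $\Omega_i^\nu$ be the set of these *marginals* over player $i$'s adapted strategies. Since the players' sets are independent, the expected payoff is $\omega_1^\top A\omega_2$. The *duality gap* of a profile $b$ with marginals $(\omega_1,\omega_2)$ is
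$$\gamma_{A,\nu}(b)=\max_{x\in\Omega_1^\nu}x^\top A\omega_2-\min_{y\in\Omega_2^\nu}\omega_1^\top Ay .$$
We write $\gamma=\gamma_{A,\rho}$. A legal profile with $\gamma\le\epsilon$ is an $\epsilon$-NE.

### 4.2 Compact Representation

**Definition 4.1 (Compact strategy).** Let $\theta=(\theta_1,\theta_2)\in\mathbb R^m$ and let $\nu$ be a block law. Working upward from the leaves, define at each infoset $I$ of depth $t$
$$Q_{I,a}=\theta[(I,a)]+\sum_{J\in\mathrm{ch}(I,a)}\mathbb E_{\xi_{t+1}\sim\nu}V_J,\qquad V_I=\log\sum_{a\in S_I}e^{Q_{I,a}}.$$
The profile $b^{\theta,\nu}$ plays $a\in S_I$ with probability $e^{Q_{I,a}-V_I}$.

By induction, $Q_{I,a}$ and $V_I$ depend only on the window of $I$. They are defined for every window, including those outside the support of $\nu$. Hence $b^{\theta,\nu}$ is legal in the true game even when $\nu\neq\rho$.

At the two extremes, $\nu$ need not be stored. For $k=0$, each $Q_{I,a}$ is a constant, so the player renormalizes the fixed weights $e^{Q_{I,a}}$ over $S_I$. This is the representation of Schwarz et al. For $k\ge d-1$, no expectation remains, and one backward pass computes the strategy from $\theta$.

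**Proposition 4.2.** *For every block law $\nu$, every $\omega\in\Omega_1^\nu\times\Omega_2^\nu$ and every $\eta\in(0,1)$, there is a $\theta$ with $\|\theta\|_\infty\le m/\eta^2$ and $\|\omega^\nu(b^{\theta,\nu})-\omega\|_2\le6\eta$.*

### 4.3 Playing a Compact Strategy

For intermediate $k$, we need to evaluate the nested expectations in Definition 4.1. We do this in a more general setting.

A *decision process* is a finite tree of the following form. Each *chance state* $v$ has a sampler. It returns either a leaf with a payoff in $[0,1]$, or a decision node offering two chance states $v',v''$. The value $\mathrm{val}(v)$ is the expectation of the payoff or of $\max\{\mathrm{val}(v'),\mathrm{val}(v'')\}$, as applicable. Each chance state carries a known size $\mathrm{sz}(v)\ge1$, and we require
$$\mathrm{sz}(v')+\mathrm{sz}(v'')\le\mathrm{sz}(v)$$
whenever the sampler of $v$ can offer $v',v''$. Size is thus divided between a player's options, but not between random outcomes. The number of random outcomes is unrestricted.

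**Theorem 4.3.** *There is a randomized algorithm that, given a chance state $v$ and $\delta\in(0,1)$, estimates $\mathrm{val}(v)$ with root-mean-square error at most $\delta$. Its expected number of operations and sampler calls is $(2\,\mathrm{sz}(v)/\delta)^{O(1)}$.*

Following the larger option at each decision gives a stopping problem whose rewards are values of smaller processes. The proof uses solutions of lower accuracy to discard stopping opportunities. Each pass reduces their effective number from $H$ to $H^{3/4}$. Once a constant number remain, nested simulation is affordable.

**Corollary 4.4.** *Given $\theta$, the window of $I$ and a sampler for $\nu$, each $Q_{I,a}$ can be computed to within $\delta$, with probability $1-p$, in time $\mathrm{poly}(m,\|\theta\|_\infty,1/\delta,\log(1/p))$. The polynomial does not depend on $k$.*

Our solver takes $\nu$ to be an empirical law, so its output has $\mathrm{poly}(m,1/\epsilon)$ bits. At the two extremes of disclosure, $O(m\log(m/\epsilon))$ bits suffice. No such bound holds in between.

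**Proposition 4.5.** *For all integers $k\ge2$ and $K\ge2$, there are a base game with $m=O(k+\log K)$ and $2^K$ availability laws with the following property. For $\epsilon=1/(256K^4)$, no profile is a $k$-ex-interim $\epsilon$-NE under two of these laws. Hence any encoding that is decoded without access to $\rho$ needs $\Omega(\epsilon^{-1/4})$ bits.*

## 5 Computing Compact Equilibria

We use the sampling and feedback protocol of Schwarz et al. (2026b). The solver knows the game tree and its infosets. It need not know $\rho$, the chance probabilities or the payoffs. In each *round* it fixes ex-interim strategies and observes a fresh $S\sim\rho$. It then receives, at every infoset, the counterfactual payoffs of the available actions under $S$. Proofs for this section are in Appendix B.

> **Algorithm 1.** Let $n=\lfloor T/2\rfloor$.
> 1. In each of $n$ rounds, give every infoset-action pair an independent uniform weight in $\{1,\dots,2m\}$, and play proportionally to the weights on the available actions. Fit a matrix $\hat A$ to the feedback (Proposition 5.1).
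> 2. Record $S$ for $n$ further rounds. Let $\hat\rho$ be the product, over players and blocks, of the empirical laws of the blocks.
> 3. Find $\theta$ with $\gamma_{\hat A,\hat\rho}(b^{\theta,\hat\rho})\le1/T$ (Proposition 5.3). Return $(\theta,\hat\rho)$.

### 5.1 Estimating the Game

Given $S$, the feedback is an exact linear measurement of $A$. For this reason, learning the payoffs contributes only a term of order $1/T$.

**Proposition 5.1.** *From the data of Step 1, one can compute in time $\mathrm{poly}(|\mathcal H|,n)$ a matrix $\hat A$ satisfying (1) such that, with probability $1-p$, every adapted profile $b$ has*
$$|\gamma_{A,\rho}(b)-\gamma_{\hat A,\rho}(b)|\le36\,(P+\log(1/p))/n.$$

The availabilities are more delicate, because $b^{\theta,\hat\rho}$ depends on the sample even when $\theta$ is fixed. However, a decision at depth $t$ uses only the samples of blocks after $t$. This is enough for concentration. Call a vector $g$ *normalized* if $\sum_\sigma x[\sigma]|g[\sigma]|\le1$ for every plan $x$.

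**Proposition 5.2.** *Fix a player and a normalized $g$. Let $b$ be an adapted strategy in which each $b_I$ depends on the data of Step 2 only through that player's samples of blocks $t>\mathrm{dep}(I)$. With probability $1-p$,*
$$|\langle g,\omega^\rho(b)-\omega^{\hat\rho}(b)\rangle|\le8\sqrt{(2m+\log(1/p))/n}.$$

### 5.2 Extracting Compact Equilibria

**Proposition 5.3.** *For every $\epsilon\in(0,1)$ there is a grid $\Theta\subset\mathbb R^m$, depending only on $m$ and $\epsilon$, with $(m/\epsilon)^{O(1)}$ values per coordinate and the following property. Given $\hat A$ satisfying (1) and a sampler for a block law $\nu$, one can find $\theta\in\Theta$ with $\gamma_{\hat A,\nu}(b^{\theta,\nu})\le\epsilon$, with probability $1-p$, in time $\mathrm{poly}(m,1/\epsilon,\log(1/p))$.*

Together, these three propositions give our main result.

**Theorem 5.4.** *Consider a $k$-ex-interim 2p0s-EFGSAS with any $k\ge0$, including the ex-ante case. Let $T\ge2$ and $p\in(0,1)$. Algorithm 1 uses at most $T$ rounds and runs in time $\mathrm{poly}(|\mathcal H|,T,\log(1/p))$. With probability at least $1-p$,*
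$$\gamma(b^{\theta,\hat\rho})=O\left(\sqrt{\frac{m\log(mT)+\log(1/p)}{T}}+\frac PT\right).$$
*The vector $\theta$ takes $O(m\log(mT))$ bits, and $\hat\rho$ takes $O(mT)$ bits. Each move can be made in time $\mathrm{poly}(m,T)$, at the cost of adding $1/T$ to the gap. None of the constants or polynomials depends on $k$.*

The leading term cannot be improved beyond logarithmic factors.

**Proposition 5.5.** *For every $k\ge0$ and $N\ge1$ there is a base game with $m=4N+2$ such that the following holds. Any solver using $T\ge N$ rounds, even with the base game known, has $\mathbb E\gamma\ge\frac14\sqrt{N/(6T)}$ for some $\rho$.*

## 6 Discussion and Future Work

Compact approximate equilibria can be learned, computed and played in polynomial time across the whole range of disclosure regimes. The upper bounds use only independence between blocks, so sets within a block may be correlated arbitrarily. In the ex-ante regime, independence between the two players is enough.

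Three limitations remain. The exponent in Theorem 4.3 is an absolute but very large constant, so the result for intermediate $k$ is a complexity bound and we report no experiments. Algorithm 1 is centralized and uses the exactness of the feedback, whereas the method of Schwarz et al. is based on self-play. Finally, we do not know whether the logarithm in the leading term or the term $P/T$ is necessary.

## References

- L. Andersen and M. Broadie. Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science*, 2004.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 2025.
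- D. A. Goldberg and Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227, 2018.
- S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.
- A. Irle. A forward algorithm for solving optimal stopping problems. *Journal of Applied Probability*, 2006.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.
- L. Li, M. L. Littman and T. J. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.
- C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet. On the hardness of reinforcement learning with transition look-ahead. arXiv:2510.19372, 2025.
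- C. Pla, H. Richard, M. Abeille and V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
- J. Rust. Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher. *Econometrica*, 1987.
- J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 1980.
- T. Schwarz, J. Li, R. Sim and C. K. Ling. Computing equilibria in games with stochastic action sets. arXiv:2602.16234, 2026a.
- T. Schwarz, J. Li, R. Sim and C. K. Ling. Equilibrium computation in extensive-form games with stochastic action sets. arXiv:2606.13093, 2026b.
- D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
- B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
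- B. D. Ziebart, J. A. Bagnell and A. K. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

# Appendix

## A Omitted Proofs from Section 4

### A.1 Proof of Proposition 4.2

Write $\omega(\theta)=\omega^\nu(b^{\theta,\nu})$, and let $h(\theta)=\max\{\langle\theta,\omega\rangle:\omega\in\Omega_1^\nu\times\Omega_2^\nu\}$. Let $\Phi(\theta)$ be the sum over both players of $\theta_i[\varnothing]+\sum_{J\in\mathrm{ch}(\varnothing)}\mathbb E_\nu V_J$.

Let $b$ be an adapted profile with random plans $x$, and let $\mathrm{Ent}$ denote Shannon entropy. At each infoset,
$$V_I\ge\sum_ab_I(a)Q_{I,a}+\mathrm{Ent}(b_I),$$
with equality for $b^{\theta,\nu}$. Multiply by $x[\sigma(I)]$, take expectations and sum over $I$. Since $x[(I,a)]$ is independent of block $\mathrm{dep}(I)+1$, the terms $V_J$ telescope. This gives
$$\Phi(\theta)=\max_b\Big\{\langle\theta,\omega^\nu(b)\rangle+\mathbb E_\nu\sum_Ix[\sigma(I)]\,\mathrm{Ent}(b_I)\Big\},$$
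and the maximum is attained at $b^{\theta,\nu}$. Hence $\Phi$ is convex, $\omega(\theta)$ is a subgradient, and $h\le\Phi\le h+m$.

Changing $\theta$ by $u$ changes each $Q_{I,a}$ by at most $\|u\|_1$. It therefore changes each action probability by at most $2\|u\|_1$, and each plan coordinate by at most $2m\|u\|_1$. So $\omega(\cdot)$ is $L$-Lipschitz in $\ell_2$, with $L=2m^2$. The subgradient inequality at $\theta+u$ now gives
$$\Phi(\theta+u)\le\Phi(\theta)+\langle\omega(\theta),u\rangle+L\|u\|_2^2.\tag{2}$$

An *$\eta$-oracle* returns $\tilde\omega(\theta)\in[0,1]^m$ within $\ell_2$ distance $\eta$ of $\omega(\theta)$. Let $\Theta_\eta$ consist of the vectors whose coordinates are multiples of $\eta/(Lm)$ in $[-m/\eta^2,m/\eta^2]$. The proposition is the case $z=\bar\omega=\omega$ of the next lemma.

**Lemma A.1.** *Let $\bar\omega$ be an average of points of $\Omega^\nu_1\times\Omega^\nu_2$. Given $z\in[0,1]^m$ with $\|z-\bar\omega\|_2\le\eta$, at most $1+mL/\eta^2$ calls to an $\eta$-oracle suffice to find $\theta\in\Theta_\eta$ with $\|\omega(\theta)-z\|_2\le6\eta$.*

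*Proof.* The function $f=\Phi-\langle\bar\omega,\cdot\rangle$ is nonnegative, and $f(0)\le m$. Start at $\theta=0$. While $g=\tilde\omega(\theta)-z$ has $\|g\|_2>4\eta$, replace $\theta$ by $\theta-g/(4L)$.

In such a step, $\omega(\theta)-\bar\omega$ is within $2\eta\le\|g\|_2/2$ of $g$. By (2), $f$ decreases by at least $\|g\|_2^2/(16L)\ge\eta^2/L$. So there are at most $mL/\eta^2$ steps, each moving a coordinate by at most $1/(4L)$. At termination, $\|\omega(\theta)-z\|_2\le5\eta$. Rounding toward zero onto the grid adds at most $\eta$. ∎

### A.2 Proof of Theorem 4.3

The notation of this subsection is local to it. The *error* of an estimate means its root-mean-square error, and all constants are absolute.

**The stopping problem.** Fix $w\ge1$ and a chance state $v_0$ of size at most $w$. At time $t\ge1$, sample a node from $v_{t-1}$.

- If it is a decision node, call the option of smaller size the *exit*, breaking ties in a fixed way. Let $X_t$ be the value of the exit, and let $v_t$ be the other option.
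- If it is a leaf, call $t$ the *final* time, and let $X_t$ be its payoff.

Exit sizes lie in $[1,w/2]$ and sum to at most $w-1$. In particular, the final time is at most $w$.

Put $C_t=\mathrm{val}(v_t)$, $V_t=\max\{X_t,C_t\}$ and $a_t=V_t-C_t$. All continuation values, including $C_t$, are set to zero at the final time. Write $\mathbb E_t$ for expectation given everything up to time $t$. Bounds on $\mathbb E_t$ are asserted for every admissible $v_0$ and every non-final history.

Stopping times may use independent coins, and never exceed the final time. For a stopping time $\tau>t$, define
$$\Gamma(t,\tau)=\sum_{t<s<\tau}a_s,\qquad \mathrm{Reg}(t,\tau)=\Gamma(t,\tau)+V_\tau-X_\tau .$$
Since $C_s=\mathbb E_sV_{s+1}$,
$$C_t=\mathbb E_t[\Gamma(t,\tau)+V_\tau]=\mathbb E_t[\mathrm{Reg}(t,\tau)+X_\tau].\tag{3}$$

A *local quantity* $g_s\ge0$ is a function of the node at time $s$ and of fresh coins tossed at that time. Let $\|g\|_\delta$ be the least $H$ such that
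$$\mathbb E_t\sum_{t<s\le\tau}g_s\le H\big(1+\mathbb E_t\Gamma(t,\tau)/\delta\big)\qquad\text{for all }t\text{ and }\tau.$$
This functional is subadditive, monotone in $g$, and nondecreasing in $\delta$. The event $\{\tau\ge s\}$ is decided before time $s$. So the left side is unchanged if we replace $g_s$ by its mean given the node, or by a copy that uses independent coins.

A *marking* $B$ is a random set of times that contains the final time and whose indicator is local. We write $\|B\|_\delta$ for the norm of this indicator, and $B(t)$ for the first element of $B$ after $t$.

Let $C^B_t\le C_t$ be the largest value of $\mathbb E_tX_\tau$ over stopping times $\tau>t$ that lie in $B$. Put $a^B_s=[X_s-C^B_s]^+\mathbf 1\{s\in B\}$ and $V^B_s=C^B_s+a_s^B$. As in (3),
$$C^B_t=\mathbb E_t\Big[\sum_{t<s<\tau}a^B_s+V^B_\tau\Big].\tag{4}$$

We also use the following consequence of expanding a square. If $\zeta_1,\zeta_2,\ldots\ge0$ is a finite adapted sequence and $\mathbb E[\sum_{j>i}\zeta_j\mid\mathcal F_i]\le\mu$ for all $i\ge0$, then
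$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le\mathbb E\sum_i\zeta_i^2+2\mu^2.\tag{5}$$

**Guides.** A *$(w,\delta)$-guide* consists of a marking $D$, a function $X^-$ of the current node, and $U_t=\mathbb E_tX^-_{D(t)}$, with these properties:

- **(G1)** $X-\delta\le X^-\le X$.
- **(G2)** $\mathbb E_t[\mathrm{Reg}(t,D(t))^2]\le\delta^2$.
- **(G3)** $\|D\|_\delta\le11$.
- **(G4)** There are procedures that sample membership in $D$, and that return unbiased estimates of $X_t^-$ and $U_t$ with error at most $\delta$.

By (3), $0\le C-U\le2\delta$. A guide therefore estimates $\mathrm{val}(v_0)$ with error at most $3\delta$.

Let $Y_s=X_s^-$ for $s\in D$, and $Y_s=U_s$ otherwise. Then $U_s=\mathbb E_sY_{s+1}$. By optional stopping, for every $\tau>t$,
$$U_t=\mathbb E_tM_\tau,\qquad\text{where } M_\tau=Y_\tau+\sum_{s\in D,\ t<s<\tau}(X^-_s-U_s).\tag{6}$$
If $t<s\le D(t)$, then $M_s=Y_s$. Treating $s\in D$ and $s\notin D$ separately also gives
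$$0\le V_s-Y_s\le\mathrm{Reg}(t,D(t))+2\delta\qquad(t<s\le D(t)).\tag{7}$$

For $\delta\ge2$, mark only the final time and take $X^-=U=0$. This is a guide, because (3) and (5) give $\mathbb E_t\Gamma^2\le3$.

For $\delta<2$, we build a $(w,\delta)$-guide from guides with the same $w$ and scale at least $2\delta$, and from guides with size bound at most $w/2$. The latter estimate exit values. Leaf payoffs are read exactly, and there are no exits when $w<2$. The recursion is therefore well founded. From here on, $\|\cdot\|$ means $\|\cdot\|_\delta$.

**Step 1: thinning a marking.**

**Lemma A.2.** *Let $r\ge200$, and let $B$ be a marking with $\|B\|\le r^{12}$ and $C-C^B\le\delta$. The construction below gives a marking $B'$ and a local quantity $e$, sampled jointly with $B$, such that:*

1. *$\|e\|\le3\delta r^{-3}$ and $\|e^2\|\le9\delta^2r^{-18}$;*
2. *$X_t\le C^{B'}_t+3\delta/r+e_t$ for $t\in B\setminus B'$;*
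3. *$C^B-C^{B'}\le4\delta/r$;*
4. *$\|B'\|\le r^9$.*

*Proof.* Put $\Delta=r\delta$ and $\eta=\delta/r$. Take a $(w,\Delta)$-guide $(D,X^-,U)$ with independent coins, and let $Z=X-U$.

Call a time *light* if it lies in $B$, is not final, and has an exit of size at most $w/r$. At each light time, compute an estimate $\hat Z_s$ with error at most $\delta r^{-15}$. For this, average $\lceil4r^{32}\rceil$ estimates of $U_s$, and estimate $X_s$ with a $(w/r,\delta r^{-16})$-guide.

Let $R$ contain each light time independently with probability $r^{-4}$. Define
$$q_t(z)=\mathbb P_t\big(\text{no }s\in R\text{ with }t<s<D(t)\text{ has }\hat Z_s\ge z-\eta\big).$$
At a light time $t$, estimate $q_t(\hat Z_t)$ by the frequency $\hat q_t$ of this event in $\lceil r^{32}\rceil$ independent simulated continuations. The marking $B'$ consists of:

- all times in $D\cup R$;
- all times of $B$ that are not light;
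- all light times with $\hat Z_t>3\Delta$ or $\hat q_t\hat Z_t>\eta$.

*Claim 1.* Let $e_t=|\hat Z_t-Z_t|+3\Delta|\hat q_t-q_t(\hat Z_t)|$ at light times, and $e_t=0$ elsewhere. Given the node and that $t$ is light, $e_t$ has $L^2$ norm at most $3\delta r^{-15}$. Now use $\|B\|\le r^{12}$.

*Claim 2.* Let $t\in B\setminus B'$ and $z=\hat Z_t$. Let $\tau$ be the first $s\in R$ with $t<s<D(t)$ and $\hat Z_s\ge z-\eta$. If there is none, let $\tau=D(t)$. Then $\tau\in B'$, and $X_\tau\ge Y_\tau+Z_\tau\mathbf 1\{\tau<D(t)\}$.

By (G2), the expected number of light times in $(t,D(t)]$ is at most $r^{12}(1+r)$. So the expected sum of $|\hat Z_s-Z_s|$ over them is at most $\eta$. Using (6),
$$C_t^{B'}\ge U_t+(1-q_t(z))z-2\eta .$$
Thus $X_t-C_t^{B'}\le|Z_t-z|+q_t(z)z+2\eta$. If $z\le0$, the claim follows at once. Otherwise it follows from $z\le3\Delta$ and $\hat q_tz\le\eta$.

*Claim 3.* Let $\tau$ attain $C^B_t$. By (3), $\mathbb E_t\Gamma(t,\tau)\le\delta$. Stop at $\tau$ if $\tau\in B'$, and otherwise continue optimally within $B'$. By Claim 2, the loss is at most $3\eta+\mathbb E_te_\tau\le3\eta+2\|e\|\le4\eta$.

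*Claim 4.* The sets $D$ and $R$ contribute at most $11$ and $r^8$ to the norm. On any path, at most $r+1$ times of $B$ are not light.

If $\hat Z_s>3\Delta$, then $a_s\ge Z_s-2\Delta>\Delta-e_s$. Bound the indicator of this event by $(a_s+e_s)/\Delta$ for $s<\tau$, and by $1$ for $s=\tau$. These times then contribute at most $3$.

It remains to count the *eligible* times, meaning light times with $\hat Z_s\in(0,3\Delta]$, that have $\hat q_s>1/(3r^2)$. By Markov's inequality, an eligible time does so with conditional probability at most $3r^2q_s(\hat Z_s)$.

Fix $t$ and $\tau$, and sample $B,D,\hat Z,R$ with coins independent of those used by $\tau$. Call an eligible time $s$ *unmatched* if the event defining $q_s(\hat Z_s)$ occurs on the actual path. The expected sum of $q_s(\hat Z_s)$ over eligible $s\in(t,\tau]$ equals the expected number of unmatched times in $(t,\tau]$.

Divide $(0,3\Delta]$ into at most $4r^2$ intervals of length at most $\eta$. Group the eligible times by $D(s)$ and by the interval containing $\hat Z_s$. A time is matched whenever a later member of its group lies in $R$. Condition on everything except the coins defining $R$, and scan a group backward. This shows that each group has at most $r^4$ unmatched times in expectation.

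At most $4r^2(1+|D\cap(t,\tau]|)$ groups meet $(t,\tau]$. By (G3), the contribution to the norm is at most $3r^2\cdot r^4\cdot4r^2\cdot12=144r^8$. All contributions together are at most $200r^8\le r^9$. ∎

Start with the marking of all times, whose norm is at most $w$. Apply the lemma with $r_0=200w$ and $r_{i+1}=r_i^{3/4}$, for as long as $r_i\ge200$. The parameters used satisfy $\sum_i1/r_i\le1/100$. The total loss is therefore at most $\delta/25$, and the hypotheses hold at each stage.

From now on, $(D,X^-,U)$ denotes a $(w,2\delta)$-guide. Let $B$ be the union of $D$ with the last thinned marking. Put $\beta=\delta/10$ and $H=200^{12}+11$, and let $e_s$ be the largest of the quantities $e_s$ over the stages. Every time outside $B$ was discarded at some stage, so
$$\|B\|\le H,\qquad C-C^B\le\beta,\qquad a_s\le\beta+e_s\ \text{ for }s\notin B.\tag{8}$$
Moreover, $\|e\|\le\beta/2$ and $\|e^2\|\le\beta^2/2$.

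**Step 2: solving the thinned problem.** Define $C^{(0)}=U$ and
$$C_t^{(\ell)}=\mathbb E_t\max\{X_s,C_s^{(\ell-1)}\},\qquad s=B(t).$$
Since $D\subseteq B$, induction and (6) give $U\le C^{(\ell)}\le C^B$.

By (3) and (8), an optimal stopping rule within $B$ visits at most $2H$ times of $B$ in expectation. It therefore continues past the first $\ell$ of them with probability at most $2H/\ell$. Substituting $U$ for its continuation value at that point loses at most $4\delta$. Hence $C^B-C^{(\ell)}\le8H\delta/\ell$.

To estimate $C_t^{(\ell)}$, average $N$ independent copies of
$$\hat U_t+\max\{\hat X_s,\hat C_s^{(\ell-1)}\}-\hat Y_s,\qquad s=B(t).$$
Hats denote fresh estimates, and $\hat U,\hat Y$ are the unbiased ones from (G4). For $\ell=0$, average $N$ copies of $\hat U_t$.

With the exact maximum in place, a copy is unbiased by (6). Its standard deviation is then at most $10\delta$, because the maximum minus $Y_s$ lies in $[0,V_s-Y_s]$ and has $L^2$ norm at most $6\delta$ by (7). Thus each level of nesting adds to the error at most $10\delta/\sqrt N$ plus the error of $\hat X$.

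Choose $\ell$ and then $N$ to be large constants, and take the error of $\hat X$ to be a small constant multiple of $\delta$. At each non-final $s\in B$, we obtain an estimate $\hat G_s$ of $X_s-C^B_s$ with error at most $\beta/(2H)$. At these times, replace $e_s$ by the larger of $e_s$ and $|\hat G_s-(X_s-C_s^B)|$. Now
$$\|e\|\le\beta,\qquad\|e^2\|\le\beta^2.\tag{9}$$

**Step 3: the new marking.** Let $D'$ contain the final time, and each non-final $s\in B$ with probability $\pi_s=\min\{1,[\hat G_s]^+/\beta\}$.

*Property (G2).* Let $\tau=D'(t)$. The expected sum of $\pi_s$ over non-final times of $B$ in $(t,\tau]$ is at most $1$. Each $s\in B$ with $t<s<\tau$ has $\pi_s<1$, so $a_s^B\le\beta\pi_s+e_s$. Also $V^B_\tau-X_\tau\le e_\tau$. By (3), (4), (8) and (9),
$$\mathbb E_t\mathrm{Reg}(t,\tau)\le2\beta+\mathbb E_t\sum_{t<s\le\tau}e_s\le3\beta+\tfrac1{10}\mathbb E_t\mathrm{Reg}(t,\tau).$$
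Hence $\mathbb E_t\mathrm{Reg}(t,\tau)\le4\beta$. The expected sums of $e_s$ and $e_s^2$ over $(t,\tau]$ are then at most $2\beta$ and $2\beta^2$.

Every $s\notin D'$ has $a_s\le\beta+e_s$. Outside $B$ this is (8), and inside $B$ it follows from $a_s\le a_s^B$. Therefore $a_s^2\le\beta a_s+\beta e_s+e_s^2$, which gives $\mathbb E_t\sum_{t<s<\tau}a_s^2\le8\beta^2$.

On $\{s<\tau\}$ we have $\tau=D'(s)$. So (5) applies with $\mu=4\beta$ and yields $\mathbb E_t\Gamma(t,\tau)^2\le40\beta^2$. Finally, $V_\tau-X_\tau\le\beta+e_\tau$. The $L^2$ norm of $\mathrm{Reg}(t,\tau)$ is thus at most $(\sqrt{40}+1+\sqrt2)\beta<\delta$.

*Property (G3).* Now let $\tau>t$ be any stopping time, and sample $B,e,D'$ with coins independent of those used by $\tau$. By (8), $V_s-V^B_s\le2\beta+e_s$ at all times. Comparing (3) with (4) gives
$$\mathbb E_t\sum_{t<s<\tau}a_s^B\le\mathbb E_t[\Gamma(t,\tau)+2\beta+e_\tau].$$
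Since $\pi_s\le(a^B_s+e_s)/\beta$,
$$\mathbb E_t|D'\cap(t,\tau]|\le3+\frac1\beta\mathbb E_t\Big[\Gamma(t,\tau)+\sum_{t<s\le\tau}e_s\Big]\le4+\frac{11\,\mathbb E_t\Gamma(t,\tau)}\delta .$$
So $\|D'\|\le11$. This constant does not involve $H$, and therefore does not grow along the recursion.

**Step 4: the new estimators.** Let $\hat X_s$ estimate $X_s$ with error at most $\delta/2$. Define $X'^-_s$ as the mean of $\hat X_s-\delta/2$ given the node. This gives (G1), together with the required estimator of $X'^-$.

It remains to estimate $U'_t=\mathbb E_tX'^-_\tau$, where $\tau=D'(t)$. Simulate a path up to $\tau$, along with an independent copy of $D$. By (6),
$$U'_t=U_t+\mathbb E_t[X'^-_\tau-M_\tau].$$
Let $d_0=t$, $d_{i+1}=D(d_i)$ and $\zeta_i=(\mathrm{Reg}(d_i,d_{i+1})+4\delta)\mathbf 1\{d_i<\tau\}$. At a time $s\in D$,
$$|X_s^--U_s|\le a_s+(V_s-X_s)+4\delta.$$
Combining this with (7) at time $\tau$ gives
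$$|X'^-_\tau-M_\tau|\le\delta+\mathrm{Reg}(t,\tau)+\sum_i\zeta_i.$$

Given the history up to $d_i$, the $L^2$ norm of $\zeta_i$ is at most $6\delta$. On $\{d_i<\tau\}$, the conditional expected number of $j\ge i$ with $d_j<\tau$ is at most $18$. This follows from (G3) for $D$ and (G2) for $D'$. By (5), $X'^-_\tau-M_\tau$ has $L^2$ norm $O(\delta)$.

Replace each term of $U_t+X'^-_\tau-M_\tau$ by a fresh unbiased estimate. There are $O(1)$ terms in expectation, so this adds variance $O(\delta^2)$. Averaging a constant number of independent copies gives (G4). Thus $(D',X'^-,U')$ is a $(w,\delta)$-guide.

**Step 5: cost.** Let $F(w,\delta)$ be the larger of two quantities: the worst expected cost of an estimator in (G4), and the norm $\|\cdot\|_\delta$ of the cost of the membership test. We have $F(w,\delta)=O(w)$ for $\delta\ge2$, and we put $F=0$ for $w<1$.

Let $\kappa_i$ be the norm of the cost of testing membership in the input marking of stage $i$, so that $\kappa_0=O(w)$. Write $r=r_i$. The output marking is tested by running that test and the test for the $(w,r\delta)$-guide. At light times, which have norm at most $r^{12}$, it also needs one estimate $\hat Z$ and $\lceil r^{32}\rceil$ continuations.

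Each continuation has $\mathbb E\Gamma\le r\delta$ by (G2). Its expected cost is thus $O(w)$ plus at most $1+r$ times the norm of the work done per time step. It follows that
$$\kappa_{i+1}\le r^{O(1)}\big[\kappa_i+w+F(w,r\delta)+F(w/r,\delta r^{-16})\big].$$

Steps 2–4 use an expected constant number of continuations, each with $\mathbb E\Gamma\le2\delta$. They also use an expected constant number of estimates from the $(w,2\delta)$-guide and from guides with size bound $w/2$ and scale $\Omega(\delta)$.

Since $\prod_{j\ge i}r_j\le r_i^4$, unrolling gives a constant $c$ such that
$$F(w,\delta)\le\sum_{r\in\{2,r_0,r_1,\dots\}}r^c\big[w+F(w,r\delta)+F(w/r,\delta_r)\big],\qquad \delta r^{-c}\le\delta_r\le\delta .$$
As $r\le200w$, the terms $r^cw$ and the terms $r^cF(w,r\delta)$ with $r\delta\ge2$ total at most $(2w)^{c'}$, for a constant $c'$.

Set $c_2=c+2$ and $c_1=\max\{c'+2,\ c+cc_2+2\}$. We claim that $F(w,\delta)\le(2w)^{c_1}(2/\delta)^{c_2}$ for $\delta<2$. By induction along the recursion, the ratio of $F(w,\delta)$ to this bound is at most
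$$\tfrac14+\sum_r\big(r^{c-c_2}+r^{c+cc_2-c_1}\big)\le\tfrac14+2\sum_rr^{-2}<1 .$$
A $(\mathrm{sz}(v),\delta/3)$-guide now proves the theorem. ∎

### A.3 Proof of Corollary 4.4

If $G_a$ are independent standard Gumbel variables shifted to have mean zero, then $\log\sum_ae^{q_a}=\mathbb E\max_a(q_a+G_a)$. Truncate and round each $G_a$ to a finitely supported variable of magnitude $O(\log(m/\delta))$, at $L^1$ distance at most $\delta/(2m)$. By backward induction, this changes every $Q_{I,a}$ by at most $\delta/2$.

Let $w_\sigma$ be the number of sequences at or below $\sigma$, and let $w_J=\sum_{a\in A_J}w_{(J,a)}$. We define a decision process. A chance state records a sequence $\sigma$, the sets disclosed so far below it, a multiplier $\lambda$ and an accumulated payoff $y$. Its size is $w_\sigma$. The initial state has $\sigma=(I,a)$, the given window, $\lambda=1$ and $y=\theta[\sigma]$.

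If $\mathrm{ch}(\sigma)$ is empty, the sampler returns a leaf with payoff $y$. Otherwise it proceeds as follows.

1. It draws the next block from $\nu$.
2. It picks $J\in\mathrm{ch}(\sigma)$ with probability proportional to $w_J$, and divides $\lambda$ by that probability.
3. It draws the variables $G_{a'}$. For each $a'\in S_J$, it offers the state with sequence $(J,a')$ and payoff $y+\lambda(\theta[(J,a')]+G_{a'})$.

By induction, a state has value $y+\lambda(Q_\sigma-\theta[\sigma])$, where $Q$ uses the rounded variables. The offered sizes sum to at most $w_\sigma$. The sampler skips choices with only one option. A choice with more than two options is split into binary choices, through deterministic chance states whose size is the total size of the remaining options.

The product $\lambda w_\sigma$ never increases, so $\lambda\le m$. Payoffs are therefore polynomially bounded. Rescale them to $[0,1]$ and apply Theorem 4.3. To get the stated guarantee, abort runs that exceed ten times the bound on their expected cost, and take the median of $O(\log(2/p))$ runs. ∎

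### A.4 Proof of Proposition 4.5

Only player 1 moves, and all infosets are singletons. Let $\ell=\lceil\log_2(128K^2)\rceil$.

A *gadget* is a node with actions $0,\dots,\ell$. Action $0$ is always available and pays $0$. Action $a\ge1$ leads, through one single-action node, to a last decision. There, payoff $0$ is always available, and payoff $1$ is available with probability $1-\exp(-2^{-a})$.

Since $k\ge2$, a player at the gadget sees which payoffs are available. Given only the gadget's own availability set $S$, its value is
$$1-\exp\Big(-\sum_{a\in S\setminus\{0\}}2^{-a}\Big).$$
Every number in $[0,1/2]$ is within $2^{-\ell}$ of such a value. Fix one approximating set for each number. Choosing the law of $S$ then realizes any finitely supported law on $[0,1/2]$, up to this error.

At the root, the player either exits toward a gadget $X$ at depth $k$, or continues to a node at depth $1$. That node offers a gadget $Y$ at depth $k$ and a gadget $Z$ at depth $k+1$. Chains of single-action nodes supply these depths. The values of $X$ and $Y$ are visible at the root. The value of $Z$ becomes visible at depth $1$, where no last decision is yet visible. Thus exiting is worth $X$, and continuing is worth $\mathbb E_Z\max\{Y,Z\}$.

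Let $y_j=j/(4K)$ for $j\in\{1,\dots,K\}$, and let $Y$ be uniform on these values. For $u\in\{0,1\}^K$, draw $Z$ by picking $j$ uniformly. Set $Z=y_j$ if $u_j=0$, and $Z=y_j\pm1/(8K)$ with equal probabilities if $u_j=1$. Writing $\varphi_u(y)=\mathbb E\max\{y,Z\}$, we get
$$\varphi_u(y_j)=\varphi_0(y_j)+\frac{u_j}{16K^2}.$$
Let $X$ be uniform on the values $x_j=\varphi_0(y_j)+1/(32K^2)$.

The root observation $(x_j,y_j)$ has probability at least $K^{-2}$. On this observation, continuing is optimal exactly when $u_j=1$. After rounding, the wrong action loses at least $1/(64K^2)$. An $\epsilon$-optimal strategy therefore takes the correct action with probability at least $3/4$, for every $j$. So the strategy determines $u$. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Proposition 5.1

For plans $x,y$, let $\phi(x,y)\in\mathbb R^P$ list the products $x[\sigma_1]y[\sigma_2]$ over the sequence pairs that occur at leaves. Let $A^{(i)}$ be $A$ with the entries having $\sigma_i=\varnothing$ set to zero.

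Average player $i$'s counterfactual payoffs over their own action probabilities, and sum over their initial infosets. Up to sign, the result is $\langle A^{(i)},\phi\rangle$ for the plans played in that round. Let $\mathcal L_j$ be the span of the vectors $\phi$ from the first $j$ rounds. The feedback thus determines $\Pi A^{(i)}$, where $\Pi$ is the orthogonal projection onto $\mathcal L_n$.

Call $S$ *unresolved* after round $j$ if some behavioral profile supported on $S$ has $\phi\notin\mathcal L_j$. Let $q_j$ be the $\rho$-probability of the unresolved sets. It is nonincreasing in $j$.

Suppose the next $S$ is unresolved. Choose a linear functional that vanishes on $\mathcal L_j$ but not at such a $\phi$. Evaluate it at the profile defined by the weights of Step 1, and multiply by the normalizing sums of all infosets. The result is a nonzero polynomial in the weights, of degree at most $m$. Such a polynomial vanishes with probability at most $1/2$ when its variables are independent and uniform on $2m$ values (Schwartz, 1980).

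Hence the indicator $Z_j$ that round $j$ enlarges the span has conditional mean at least $q_{j-1}/2$. It follows that $\mathbb E\exp\sum_j(q_{j-1}/4-Z_j)\le1$. Since $\sum_jZ_j\le P$, Markov's inequality gives
$$q_n\le4(P+\log(1/p))/n\qquad\text{with probability }1-p.$$

Among the payoff matrices of games on the given tree, choose $\hat A$ with $\|\Pi(\hat A^{(i)}-A^{(i)})\|_2\le1/(mn)$ for both $i$. These matrices satisfy (1) and form a linear image of an explicit polytope. Its variables are the chance reach probabilities $c(h)$, subject to their flow constraints, and leaf contributions $r(z)$ with $|r(z)|\le c(z)$. The true matrix has zero residual. So $\hat A$ can be found by a linear program with coordinatewise tolerances, after rounding the data to $O(\log(mn))$ bits.

For a resolved $S$, every supported profile has $|\langle\hat A^{(i)}-A^{(i)},\phi\rangle|\le1/n$, because $\|\phi\|_2\le m$. For any $S$, this quantity is at most $2$. Averaging over $S$ gives
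$$|x^\top(\hat A^{(i)}-A^{(i)})y|\le2q_n+1/n\qquad\text{on }\Omega_1^\rho\times\Omega_2^\rho.$$
Finally, $x[\varnothing]=y[\varnothing]=1$ implies
$$\gamma_{A,\rho}=\max_x(x-\omega_1)^\top A^{(1)}\omega_2+\max_y\omega_1^\top A^{(2)}(\omega_2-y),$$
and likewise for $\hat A$. The two gaps differ by at most $8q_n+4/n$. ∎

### B.2 Proof of Proposition 5.2

Let $\mathsf E_t$ and $\hat{\mathsf E}_t$ integrate out block $t$ under $\rho$ and $\hat\rho$ respectively. Define the empirical value of $b$ from an infoset $I$ of depth $t$ by
$$R_I=\sum_ab_I(a)\Big(g[(I,a)]+\sum_{J\in\mathrm{ch}(I,a)}\hat{\mathsf E}_{t+1}R_J\Big).$$
This is a function of $\xi_0,\dots,\xi_t$. It uses only the data of blocks after $t$.

For a pure plan $x$ of the base game, put
$$F_t^x=g[\varnothing]+\sum_{\mathrm{dep}(I)<t}\sum_ax[(I,a)]g[(I,a)]+\sum_{\mathrm{dep}(I)=t}x[\sigma(I)]R_I .$$
By induction, $|R_I|$ is at most the largest total of $|g|$ over a pure continuation from $I$. These continuations can be chosen separately at different infosets of depth $t$. Normalization therefore gives $|F_t^x|\le1$.

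Let $\Delta_t^x=(\mathsf E_t-\hat{\mathsf E}_t)F_t^x$, and let $v_t^x$ be the variance of $F_t^x$ over $\xi_t\sim\rho$. Put $\Lambda=2m+\log(1/p)$ and $\lambda=\sqrt{\Lambda/n}$. The claim is trivial if $\lambda>1/4$, so assume $\lambda\le1/4$.

**Concentration.** Fix $\xi$, $x$ and signs $s_t\in\{\pm1\}$. Given the data of blocks after $t$, the variable $n\Delta_t^x$ is a sum of $n$ independent centered terms. Each is bounded by $2$ and has variance $v_t^x$. Use $e^z\le1+z+z^2$ for $|z|\le1$, and integrate out the data of blocks $0,1,\dots$ in that order. This gives
$$\mathbb E_{\rm data}\exp\Big(n\sum_t(\lambda s_t\Delta_t^x-\lambda^2v_t^x)\Big)\le1 .$$
Sum over the at most $4^m$ choices of $x$ and signs, and average over an independent $\xi\sim\rho$. By Markov's and Jensen's inequalities, with probability $1-p$ over the data,
$$\mathbb E_{\xi\sim\rho}\max_x\sum_t\big(\lambda|\Delta_t^x|-\lambda^2v_t^x\big)\le\Lambda/n=\lambda^2.\tag{10}$$

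**Total variance.** Fix data satisfying (10). Draw $\xi\sim\rho$, and form a random pure plan $x$ by drawing an action from each $b_I$ independently. Let $\mathcal F_t$ be generated by the blocks before $t$ and the actions at depths less than $t$.

Put $N_t=\hat{\mathsf E}_tF_t^x$ for $t<d$, and $N_d=\langle g,x\rangle$. Then $|N_t|\le1$, $N_0=\langle g,\omega^{\hat\rho}(b)\rangle$ and $\mathbb EN_d=\langle g,\omega^\rho(b)\rangle$. The definition of $R_I$ and the independence of the blocks give
$$\mathbb E[N_{t+1}\mid\mathcal F_t,\xi_t]=F^x_t,\qquad\mathbb E[F^x_t\mid\mathcal F_t]=N_t+\Delta^x_t,\qquad\mathrm{Var}(F^x_t\mid\mathcal F_t)=v^x_t .$$
So the quantity to be bounded is at most $\mathcal E=\sum_t\mathbb E|\Delta_t^x|$. Moreover,
$$\mathbb EN_{t+1}^2\ge\mathbb E(F_t^x)^2\ge\mathbb EN_t^2+\mathbb Ev_t^x-2\mathbb E|\Delta_t^x| .$$
Summing over $t$ gives $\sum_t\mathbb Ev_t^x\le1+2\mathcal E$. By (10), $\mathcal E\le\lambda(1+2\mathcal E)+\lambda$, and hence $\mathcal E\le4\lambda$. ∎

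### B.3 Proof of Proposition 5.3

We use the notation of Appendix A.1, with $\eta=\epsilon/(10m^5)$ and $\Theta=\Theta_\eta$.

To implement an $\eta$-oracle, draw polynomially many profiles $S\sim\nu$. For each, estimate all $Q_{I,a}$ to within $\eta/(4m^2)$ by Corollary 4.4, and form the resulting plans. By Hoeffding's inequality, their average is within $\eta$ of $\omega(\theta)$. The cost is polynomial in the logarithm of the inverse failure probability. We make polynomially many calls, at polynomially bounded vectors, so all calls succeed with probability $1-p$.

Define $\mathbf M(x,y)=(\hat Ay,-\hat A^\top x)$. This map is skew-symmetric, and its operator norm is at most $m$ by (1). The gap of a profile with marginals $\omega$ is $h(\mathbf M\omega)$, which is an $m^2$-Lipschitz function of $\omega$.

Starting from $\theta^0=0$, run $K=\lceil\eta^{-2}\rceil$ steps of
$$\theta^{j+1}=\theta^j+\eta\,\mathbf M\tilde\omega(\theta^j).$$
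Since $\langle\omega,\mathbf M\omega\rangle=0$, inequality (2) shows that each step raises $\Phi$ by at most $\eta^2(m^{3/2}+Lm^3)\le3m^5\eta^2$.

Let $z$ be the average of the $K$ oracle answers, so that $\theta^K=\eta K\,\mathbf Mz$. Then
$$h(\mathbf Mz)\le\frac{\Phi(\theta^K)}{\eta K}\le\frac{m+3m^5\eta^2K}{\eta K}\le4m^5\eta .$$
The vector $z$ is within $\eta$ of the average of the exact marginals $\omega(\theta^j)$. Lemma A.1 therefore gives $\theta\in\Theta$ whose gap is at most $4m^5\eta+6m^2\eta\le\epsilon$. We cap the loop of that lemma at its stated length, so the time bound holds even if an oracle call fails. ∎

### B.4 Proof of Theorem 5.4

Apply Propositions 5.1 and 5.3 with failure probability $p/3$ each, and with $\epsilon=1/T$. Then $\log|\Theta|=O(m\log(mT))$. Condition on $\hat A$, which is independent of the data of Step 2.

For $\theta\in\Theta$, let $\omega_i$ and $\hat\omega_i$ be player $i$'s marginals when $b^{\theta,\hat\rho}$ is played under $\rho$ and under $\hat\rho$. By (1), $\hat Ay$ and $\hat A^\top x$ are normalized for all plans $x,y$. For each $\theta\in\Theta$, apply Proposition 5.2 in the following two cases, and also with the players exchanged.

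1. The strategy is $b_2^{\theta,\hat\rho}$, and $g=\hat A^\top x$ for each pure plan $x$. The dependence condition holds by Definition 4.1.
2. The vector is $g=\hat A\hat\omega_2$, and the strategy is an adapted best response of player 1 to $\hat\omega_2$ under $\rho$. Both are fixed once we condition on player 2's data, which is independent of player 1's.

There are at most $2|\Theta|(2^m+1)$ applications. With probability $1-p/3$, all their errors are at most
$$\alpha=O\Big(\sqrt{(m\log(mT)+\log(1/p))/T}\Big).$$
Every marginal is a convex combination of pure plans. Using the first case and then the second,
$$\max_{x\in\Omega_1^\rho}x^\top\hat A\omega_2\le\max_{x\in\Omega_1^\rho}x^\top\hat A\hat\omega_2+\alpha\le\max_{x\in\Omega_1^{\hat\rho}}x^\top\hat A\hat\omega_2+2\alpha .$$
The symmetric bound holds for the minimum. Thus $\gamma_{\hat A,\rho}\le\gamma_{\hat A,\hat\rho}+4\alpha$ for every $\theta\in\Theta$. For the returned vector,
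$$\gamma(b^{\theta,\hat\rho})\le\frac1T+4\alpha+\frac{36(P+\log(3/p))}{n}.$$
If $\log(3/p)\le T$, the last logarithmic term is absorbed by the square root. Otherwise the claimed bound follows from $\gamma\le2$.

The running time and the size of $\theta$ follow from Propositions 5.1 and 5.3. The law $\hat\rho$ is stored as $n$ availability profiles, of at most $m$ bits each.

To make a move, use Corollary 4.4 with fresh coins, taking both the accuracy and the failure probability to be $c/(mT)$ for a small constant $c$. The resulting strategy reads only the window. Its action distribution is within $O(c/(mT))$ of the exact one in total variation. A player moves at most $m$ times, so the gap increases by at most $1/T$. ∎

### B.5 Proof of Proposition 5.5

Player 1 has one infoset with actions $(j,y)\in\{1,\dots,N\}\times\{\pm1\}$, exactly one of which is available. Player 2 observes $j$ and guesses $y$, with both guesses always available. Player 1 receives $1$ if the guess is wrong, and $0$ otherwise. The lookahead plays no role in this game.

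Let $\alpha=\sqrt{N/(6T)}\le1/2$. For $s\in\{\pm1\}^N$, let $j$ be uniform, and let $y=s_j$ with probability $(1+\alpha)/2$. The duality gap equals
$$\frac\alpha N\sum_j\mathbb P(\text{player 2 guesses }-s_j\mid j).$$
Flipping one sign $s_j$ changes the law of $T$ samples by a KL divergence of
$$\frac TN\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3T\alpha^2}N=\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The payoff feedback adds no information, since the base game is known. Averaged over a uniform $s$, each guess therefore equals $-s_j$ with probability at least $1/4$. So some $s$ has expected gap at least $\alpha/4$. ∎
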